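# Sharp Slow Convergence of the Illusory Shape Iteration on Concentric Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung and Shen compute illusory shapes by an elliptic iteration for a phase field energy of bandwidth $\epsilon$. Their convergence result assumes that the energy decrements $\rho_n$ have summable square roots, as happens when $\rho_n=O(n^{-2-\delta})$. We determine how small $\delta$ can be for the continuum model on a disk, with concentric rings as input. Fix the weights, a smooth edge function and a sufficiently small mollification scale. For every small $\epsilon$ and every positive integer $m\le e^{c/\epsilon}$, we construct rings on which the iteration, started from the null hypothesis, has error of exact order $n^{-1/m}$ and decrements of exact order $n^{-2-2/m}$. For even $m$ the limit is a strict local minimum. Conversely, on radial inputs, convergence to a local minimum is never slower than this with $m\le e^{C/\epsilon}$. The worst case in this class is therefore $\delta=e^{-\Theta(1/\epsilon)}$.

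**Keywords:** Illusory Shapes · Phase Transition · Convergence Rate · Łojasiewicz Exponent

## 1 Introduction

An illusory shape, such as Kanizsa's triangle, is perceived although much of its boundary is absent from the image. Jung and Shen [1], building on their contour model [2], represent it by a nonzero local minimum of a weighted double-well energy. The global minimum is zero, so the search algorithm is an essential part of the model.

Their algorithm decreases the energy at each step. Its iterates are shown in [1] to converge on any set where they stay bounded away from zero, provided that the decrements obey the *generalized quadratic power-law* $\sum\sqrt{\rho_n}<\infty$. One might hope to replace this hypothesis by a geometric rate, or at least by a fixed power better than $n^{-2}$.

The current work shows that no such power exists. For every $\delta>0$ there are a bandwidth and an image on which the algorithm converges to a strict local minimum and $\rho_n\ne O(n^{-2-\delta})$. For radial images and locally minimizing limits, we also find the worst $\delta$ at bandwidth $\epsilon$, up to the constant in $e^{-\Theta(1/\epsilon)}$.

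For analytic energies, the Łojasiewicz–Simon method [3] gives algebraic rates, also for time-discrete schemes [4], with an exponent that it leaves unspecified. Slow convergence has been exhibited for specially designed nonlinearities [5] and for the Yamabe flow [6]. Folds, cusps, swallowtails and butterflies of semilinear elliptic operators are surveyed in [7]. Le [8] has recently proved that the stable critical points of the Allen–Cahn functional are finite in number and isolated.

We know of no earlier lower bound for the iteration of [1]. Nor do we know of a determination of how degenerate a stable Allen–Cahn solution with bounded coefficients can be in terms of $\epsilon$. Here the potential is fixed and only the image may be chosen. The image must also generate its own weight and lead the prescribed initial guess to the degenerate solution.

Several tools are borrowed. The closest work in method is that of Bastiaansen, Doelman and Kaper [9], who locate fronts of inhomogeneous Allen–Cahn equations at simple zeros of a Melnikov function. We invert the Melnikov transform, by a form of Stieltjes inversion, to prescribe a zero of exponentially high order. The reduction of a cubic equation to first order is a variable-coefficient version of a known factorization [10]. Our moving barriers follow Fife and McLeod [11]. Counting zeros of a complexified solution map goes back at least to Ilyashenko's doubly exponential bound for Abel equations [12]. In our setting a positivity property of complex solutions gives a single exponential.

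Section 2 recalls the model, and Section 3 relates degeneracy to rates. The examples are built in Sections 4 and 5. The lower bound is proved in Section 6 and the upper bound in Section 7. Section 8 discusses the limitations.

## 2 Phase Transition Model of Jung and Shen

Let $\Omega$ be the unit disk and $r$ the radial coordinate. Fix $\alpha,\beta,\lambda>0$. Let $K$ be a nonnegative radial Schwartz function of integral one, and let $K_\sigma=\sigma^{-2}K(\cdot/\sigma)$. Let the edge function $g(p)\in[0,1]$ be a smooth function of $p^2$, with $g(0)=1$ and $g(\infty)=0$. Both choices suggested in [1], $e^{-p^2}$ and $1/(1+p^2)$, qualify.

A compact configuration $Q\subset\Omega$ has the *canyon function*
$$G_Q=\alpha+\beta\, g(|\nabla K_\sigma*\chi_Q|).$$
With $G=G_Q$, the energy on $H^1_0(\Omega)$ is
$$E[z]=\int_\Omega\Big[\frac\epsilon2|\nabla z|^2+\frac{z^2(1-z)^2}{2\epsilon}\Big]G+\lambda\int_Q\frac{z^2}{2\epsilon}.$$
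The algorithm starts from the *null hypothesis* $z_0=1-\chi_Q$. It sets $z_{n+1}=Tz_n$, where $Tz\in H^1_0$ solves
$$(\mathcal D+1+q+2z^2)\,Tz=3z^2,\qquad \mathcal D=-\epsilon^2G^{-1}\nabla\cdot G\nabla,\qquad q=\lambda\chi_Q/G. \tag{1}$$
We write $\rho_n=E[z_n]-E[z_{n+1}]$. The fixed points of $T$ are the critical points of $E$, that is, the solutions of
$$\mathcal Dz+f(z)+qz=0,\qquad f(z)=z(1-z)(1-2z). \tag{2}$$

By the maximum principle, critical points and iterates take values in $[0,1]$. Subtracting two instances of (1) gives
$$(\mathcal D+1+q+2y^2)(Tz-Ty)=(z^2-y^2)(3-2Tz). \tag{3}$$
Thus $T$ preserves order among functions with values in $[0,1]$.

From now on $Q$ and $G$ are radial. In a stretched variable $x=(r-r_0)/\epsilon$, one has $\mathcal Dz=-w^{-1}(wz_x)_x$ with $w=rG$. Let $X$ be the space of radial functions in $H^1_0\cap L^\infty$, with norm $\|\cdot\|$. The map $T$ is real analytic from radial $L^\infty$ functions to $X$. In particular, uniform convergence of the iterates implies convergence in $X$.

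## 3 Degenerate Phase Fields and Rates of Convergence

Call a radial critical point $z_*$ *stable* if $E''[z_*]\ge0$, and *degenerate* if moreover $E''[z_*]$ has a kernel. That kernel is spanned by a radial principal eigenfunction $\psi>0$. Conversely, a positive element of the kernel implies stability.

We say that a degenerate $z_*$ has *order* $M\ge2$ if some analytic curve $\gamma$ in $X$ satisfies
$$\gamma(0)=z_*,\quad \gamma'(0)=\psi,\quad E'[\gamma(s)]=s^M\Theta+O(s^{M+1})\ \text{ in }H^{-1},\quad \Theta(\psi)\neq0. \tag{4}$$
The following consequences are of the usual center manifold type.

**Proposition 1.** *Let $z_*$ be stable and let $z_n\to z_*$ in $X$.*

(i) *If $z_*$ is not degenerate, the convergence is geometric.*

(ii) *If $z_*$ has order $m+1$, then either the convergence is geometric or, for some $c_1,c_2,c_3>0$,*
$$\|z_n-z_*\|\sim c_1n^{-1/m},\qquad \|z_{n+1}-z_n\|\sim c_2n^{-1-1/m},\qquad \rho_n\sim c_3n^{-2-2/m}. \tag{5}$$

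(iii) *In case* (ii), *if $z_N>z_*$ in $\Omega$ for some $N$, then* (5) *holds.*

*Proof.* Let $B_z$ be the bilinear form of the operator $G(\mathcal D+1+q+2z^2)$. Put $B=B_{z_*}$ and $A=T'(z_*)$. Then
$$\epsilon E'[z]=B_z(z-Tz,\cdot),\qquad B(A\varphi,\varphi')=\int_\Omega G(6z_*-4z_*^2)\varphi\varphi',\qquad \epsilon E''[z_*]=B((I-A)\cdot,\cdot).$$
So $A$ is compact on $X$ and $B$-symmetric, with spectrum in $[0,1]$. In case (i), $1$ is not an eigenvalue, which proves the claim.

(ii) Put $M=m+1$ and $\ell=B(\cdot,\psi)/B(\psi,\psi)$. In an equivalent norm, $A$ contracts $\ker\ell$ by a factor $\vartheta<1$.

By (4), $\gamma-T\gamma=s^Mv+O(s^{M+1})$ with $c=\ell(v)\ne0$. Subtract $s^M(I-A)^{-1}(v-c\psi)$ from $\gamma$ and reparametrize. This arranges that
$$\gamma-T\gamma=cs^M\psi+O(s^{M+1}),\qquad \ell(\gamma(s)-z_*)=s.$$
Writing $z_n=\gamma(s_n)+y_n$ with $\ell(y_n)=0$, we get
$$s_{n+1}=s_n-cs_n^M+o(|s_n|^M+\|y_n\|),\qquad y_{n+1}=Ay_n+o(|s_n|^M+\|y_n\|).$$
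If $|s_n|^M\le\|y_n\|$ for all large $n$, both sequences decay geometrically.

Otherwise $\mu_n=\|y_n\|/|s_n|^M<1$ for some arbitrarily large $n$. At such a step, $s_{n+1}/s_n=1+o(1)$ and $\mu_{n+1}\le(\vartheta+o(1))\mu_n+o(1)$. Hence $\mu_n$ stays below $1$ and tends to $0$. It follows that $s_{n+1}^{-m}-s_n^{-m}\to mc$, so $|s_n|\sim(m|c|n)^{-1/m}$. Also
$$d_n:=z_n-z_{n+1}=s_n^M(c\psi+o(1)).$$
Since $E''[z_*]\psi=0$, Taylor's formula gives $\epsilon\rho_n=B_{z_n}(d_n,d_n)+o(\|d_n\|^2)$. This proves (5).

(iii) For $n\ge N$ we have $e_n=z_n-z_*\ge0$. By (3),
$$B(e_{n+1},\psi)=\int_\Omega G(z_n+z_*)(3-2z_{n+1})e_n\psi\ \ge\ \frac{B(Ae_n,\psi)}{1+2\|e_{n+1}\|_\infty}.$$
Moreover $B(Ae_n,\psi)=B(e_n,\psi)$, and this is positive at $n=N$. If $\sum\|e_n\|_\infty$ were finite, $B(e_n,\psi)$ could not tend to zero. ∎

**Proposition 2.** *Assume* (4). *If $M$ is even, $z_*$ is not a local minimum. If $M$ is odd and $\Theta(\psi)>0$, it is a strict local minimum in $H^1_0$.*

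*Proof.* We have $E[\gamma(s)]-E[z_*]\sim\Theta(\psi)s^{M+1}/(M+1)$, which gives the first claim.

Every $z\in H_0^1$ near $z_*$ equals $\gamma(s)+y$ with $y\perp\psi$, and $E''[z_*]$ is coercive on $\psi^\perp$. In the second case, therefore,
$$E[z]-E[z_*]\ge cs^{M+1}-C|s|^M\|y\|_{H^1}+c\|y\|_{H^1}^2.$$
Since $2M>M+1$, this is positive for small $(s,y)\ne0$. ∎

## 4 An Exactly Solvable Family of Fronts

Let $Q_0=\{1/2\le r\le3/4\}$ and $G_0=G_{Q_0}$. As $\sigma\to0$, the value $G_0(1/2)$ tends to $\alpha$, because $|\nabla K_\sigma*\chi_{Q_0}|$ is of order $1/\sigma$ there. At each fixed $r<1/2$, the value $G_0(r)$ tends to $\alpha+\beta$.

So for every sufficiently small $\sigma$ there is an $r_0\in(0,1/2)$ with $(rG_0)_r(r_0)<0$. Fix such $\sigma$ and $r_0$. Choose $d,\delta_0>0$ so that $W=[r_0-2d,r_0+2d]$ lies in $(0,1/2)$, and so that $(rG)_r\le-c<0$ on $W$ for every $G$ in
$$\mathcal G=\{G\in C^2(\overline\Omega)\text{ radial}:\ \alpha\le G\le\alpha+\beta,\ \|G-G_0\|_{C^2}\le\delta_0\}.$$
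In Sections 4–6, the constants $c,C$ depend only on the data fixed so far, and $\epsilon$ is sufficiently small.

Take $G\in\mathcal G$ and $x=(r-r_0)/\epsilon$. For $r_0-2d\le r\le1$ define
$$b=\frac{w_x}w,\qquad a=1+\frac b3,\qquad q_0=a^2-ab-a_x-1=-\frac{b+b_x}3-\frac{2b^2}9.$$
Since $b=O(\epsilon)$ and $b_x=O(\epsilon^2)$, we have $|q_0|\le C\epsilon$ throughout, and $q_0\ge c\epsilon$ on $W$.

Let $\phi$ solve $\phi_x=\phi(\phi-a)$ with $\phi=1$ at $r=1$. The linear equation $(1/\phi)_x=a/\phi-1$, solved backward, shows that $\phi-1$ and $\phi_x$ are $O(\epsilon)$. Put
$$\xi=\int_0^x\phi\,dx=x+O(1),\qquad k=w\phi^3\in[c,C].$$
In Sections 4 and 5, primes on functions of $\xi$ denote $d/d\xi$.

**Lemma 1.** *If $z=\phi Y(\xi)$ solves* (2), *then $p_0=k\,(Y'+Y(1-Y))$ satisfies*
$$p_0'=(1-2Y)p_0+uY,\qquad u=w\phi\,(q-q_0),$$
*and conversely.*

*Proof.* Put $P=z_x-z^2+az=\phi^2(Y'+Y(1-Y))$, so that $p_0=w\phi P$. Equation (2) reads
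$$z_{xx}+bz_x=(1+q)z-3z^2+2z^3.$$
Because $3a-b=3$, this is equivalent to $P_x+(b+2z-a)P=(q-q_0)z$. Now use $(w\phi)_x=(b+\phi-a)w\phi$. ∎

Let $S(t)=1/(1+e^{-t})$, and put
$$Y_h(\xi)=S(h-\xi),\qquad \Psi_h=Y_h(1-Y_h).$$
If $q=q_0$, then $\phi Y_h$ solves (2) for every $h$. A gray level of size $O(\epsilon)$ thus balances the canyon wall exactly, wherever the front is placed. The next lemma lets us prescribe the force exerted on the front by a perturbation of this gray level.

The function $\zeta(h)=\tanh(h/4)$ maps the strip $|\operatorname{Im}h|<\pi$ conformally onto the unit disk.

**Lemma 2.** *For each $j\ge0$ there is a continuous real function $u_j$ such that, in this strip,*
$$\int_{\mathbb R}u_jY_h\Psi_h\,d\xi=\zeta(h)^j,$$
*and such that $|u_j|\le2+4j$ and $|u_j(\xi)-2|\le3je^{-\xi/2}$.*

*Proof.* Let $F=\zeta^j$ and $J(\xi)=\operatorname{Im}F(\xi+i\pi)$. The number $\zeta(\xi+i\pi)$ has modulus one and imaginary part $\operatorname{sech}(\xi/2)$. So $|J|\le j\operatorname{sech}(\xi/2)$.

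Integrating $F(\omega)/(4\sinh^2\frac{\omega-h}2)$ around the strip gives $dF/dh=\pi^{-1}S'*J$. Hence $F=S'*\Lambda$, where
$$\Lambda(\xi)=(-1)^j+\frac1\pi\int_{-\infty}^\xi J.$$
Since $F(+\infty)=1$, we have $\Lambda(+\infty)=1$. Consequently $|\Lambda|\le1+2j$ and $|\Lambda-1|\le(4j/\pi)e^{-\xi/2}$.

Set $u_j(\xi)=2\int_0^\infty e^{-s}\Lambda(\xi+s)\,ds$, so that $u_j-u_j'=2\Lambda$. The identity $SS'=(S'-S'')/2$ gives $(SS')*u_j=S'*\Lambda=F$. The bounds follow from those on $\Lambda$. ∎

## 5 Ring Configurations of High Order

Set
$$L=d/\epsilon,\qquad \tau=e^{-L/4},\qquad H=\kappa L,\qquad 2\le M\le e^{H/8}.$$
We write $\Pi$ for any factor bounded by $e^{C_0H}$ with an absolute constant $C_0$. Such factors absorb $M$, $H$ and the constants $C$. Only finitely many occur, and we fix $\kappa\le1/16$ so small that each is at most $\tau^{-1/8}$.

### The rings

Let $\mathcal B=\{\theta\in\mathbb R^M:\sum_{j=0}^{M-1}|\theta_j|\le1/4\}$. For $\theta\in\mathcal B$ put
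$$u_\theta=\tau\Big(u_M+\sum_{j<M}\theta_ju_j\Big).$$
By Lemma 2, $|u_\theta|\le CM\tau$, and $u_\theta\ge5\tau/4$ for $\xi\ge H/2$.

Given $(G,\theta)\in\mathcal G\times\mathcal B$, define a gray level $q^\flat$ as follows. It is $0$ for $r<r_0-2d$, it is $\lambda/G$ on $Q_0$, and elsewhere
$$q^\flat=\max\{0,\ q_0+u_\theta/(w\phi)\}.$$
Off $Q_0$ we have $0\le q^\flat\le C\epsilon$. The function $u^\flat=w\phi(q^\flat-q_0)$ satisfies $u^\flat\ge u_\theta$, with equality for $|\xi|\le L$.

We now replace gray by black and white. Divide the radial intervals $[r_0-2d,1/2]$ and $[3/4,1]$ into fixed cells of $x$-length between $\tau^2/2$ and $\tau^2$. In the middle of each cell place a closed annulus whose area is the integral of $Gq^\flat/\lambda$ over that cell, omitting it if this is zero. The annulus fills a fraction $O(\epsilon)$ of its cell.

Let $Q(G,\theta)$ be the union of $Q_0$ and these annuli, and let $q=\lambda\chi_{Q(G,\theta)}/G$. There are at most $e^{C/\epsilon}$ annuli, and $|Q(G,\theta)\setminus Q_0|\le C\epsilon$. For the moment $G$ need not be the canyon function of this configuration.

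The primitive $I=\int^xw(q-q^\flat)\,dx$, taken from the center, vanishes at the ends of each cell. So $I=O(\tau^2)$. Define $R$ by $R_x=-I/w$ and $R|_{r=1}=0$. Define $U=\int^x\phi^2I_x\,dx$, which we estimate by parts. Then
$$\mathcal DR=q-q^\flat,\quad |R|\le\epsilon,\qquad U'=u-u^\flat,\quad |U|\le C\tau^2. \tag{6}$$

With $p=p_0-UY$, Lemma 1 turns (2) into the system
$$Y'=-Y(1-Y)+\frac{p+UY}k,\qquad p'=\Big(1-2Y-\frac Uk\Big)p+\hat u\,Y, \tag{7}$$
where $\hat u=u^\flat+U(2-3Y)-U^2/k$.

### Matching for complex front positions

Let $\varrho=\tanh(H/4)$, so that $\varrho^M\ge1/2$. Consider $h$ with $|\zeta(h)|\le\varrho$. From $e^{h/2}=(1+\zeta)/(1-\zeta)$ we get
$$|\operatorname{Re}h|\le H,\qquad \cos(\operatorname{Im}h/2)\ge e^{-H/2}.$$
Since $|1+e^\omega|\ge\cos(\operatorname{Im}\omega/2)$, it follows that
$$
\begin{aligned}
&|Y_h|,\ |\Psi_h|,\ |\Psi_h|^{-1}\le e^{4H} &&\text{for }|\xi|\le2H,\\
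&|Y_h|\le2,\quad |\Psi_h|\le Ce^{H-|\xi|} &&\text{for }|\xi|\ge2H.
\end{aligned} \tag{8}
$$
We build a function $z^h$ in three pieces.

*The inner disk, bounded by $\xi=-2H$.* For $y=1-z$, equation (2) reads
$$(\mathcal D+1+q)y=q+3y^2-2y^3.$$
The Dirichlet inverse of the operator on the left has norm at most one on $L^\infty$. By (6), it maps $q$ to a function between $0$ and $R+C\epsilon$. On $|y|\le1/10$, the cubic $3y^2-2y^3$ has modulus at most $0.032$ and Lipschitz constant at most $0.66$.

Hence each complex boundary value with $|y|\le1/20$ determines a unique solution with $|y|\le1/10$, holomorphic in that value. We choose the boundary value given by $Y(-2H)=Y_h(-2H)$.

On $[-L,-2H]$ the coefficient of $p$ in (7) has real part at most $-1/2$. Also $|p(-L)|\le C$, by interior estimates for (2). Therefore
$$|p(-2H)|\le Ce^{-(L-2H)/2}+CM\tau\le CM\tau. \tag{9}$$

*The middle annulus $|\xi|\le2H$.* Continue the inner solution by (7), and put $\eta=Y-Y_h$. As long as $|\eta|,|p|\le\tau^{3/4}$, the identity $\Psi_h'=-(1-2Y_h)\Psi_h$ and (8) give
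$$(\Psi_hp)'=u_\theta Y_h\Psi_h+O(\Pi\tau^{3/2}),\qquad \Big(\frac{\eta}{\Psi_h}\Big)'=\frac{\eta^2+(p+UY)/k}{\Psi_h}. \tag{10}$$
The first equation and (9) yield $|p|\le\Pi\tau$. The second, with $\eta(-2H)=0$, then yields $|\eta|\le\Pi\tau$. So the solution exists up to $\xi=2H$, and $|\eta|,|p|\le\tau^{7/8}$.

*The outer annulus $\xi\ge2H$.* Apply the same contraction to $(\mathcal D+1+q)z=3z^2-2z^3$. It gives a unique solution with $|z|\le1/10$ that vanishes at $r=1$ and agrees with the middle piece at $\xi=2H$. Integrating (7) backward from $\xi=L$ gives $|p(2H+)|\le CM\tau$.

The resulting $z^h$ is continuous and depends holomorphically on $h$. It solves (2) except for a jump in its derivative at $\xi=2H$. We measure the jump by
$$\mathcal N(\zeta)=\tau^{-1}\Psi_h(2H)\,[\,p(2H-)-p(2H+)\,].$$
Integrating the first equation of (10), and using (8), (9) and Lemma 2, we find
$$\mathcal N(\zeta)=\zeta^M+\sum_{j<M}\theta_j\zeta^j+\mathcal E(\zeta),\qquad |\mathcal E|\le CMe^{-H}+\tau^{1/4}\le\frac1{8M}\quad(|\zeta|\le\varrho). \tag{11}$$

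**Proposition 3.** *There is $(G,\theta)\in\mathcal G\times\mathcal B$ such that $G$ is the canyon function of $Q=Q(G,\theta)$, and $\zeta=0$ is the only zero of $\mathcal N$ in $|\zeta|\le\varrho$. The function $z_*=z^h|_{h=0}$ is a stable critical point of order $M$, with $\Theta(\psi)>0$.*

*Proof.* The Taylor coefficients $\mathcal E_j$ of $\mathcal E$ are real. By Cauchy's estimate, $|\mathcal E_j|\le1/(4M)$ for $j\le M$. Consider the map
$$(G,\theta)\longmapsto\big(G_{Q(G,\theta)},\ -(\mathcal E_0,\dots,\mathcal E_{M-1})\big).$$
Since $\sigma$ is fixed, $\|G_Q-G_{Q'}\|_{C^3}\le C|Q\triangle Q'|$. So the map sends the closed convex set $\mathcal G\times\mathcal B$ into a compact subset of itself.

The map is also continuous. Indeed, $\phi$, $\xi$, $q_0$ and the ring widths depend continuously on $(G,\theta)$. Hence so do $q\in L^1$ and the three pieces of $z^h$. Schauder's theorem provides a fixed point.

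At the fixed point, $\mathcal N=(1+\mathcal E_M)\zeta^M+O(\zeta^{M+1})$. On $|\zeta|=\varrho$ we have $|\mathcal N-\zeta^M|<1/2\le|\zeta^M|$. By Rouché's theorem, $\mathcal N$ has no other zero.

For real $h$, the derivative $E'[z^h]$ is a positive multiple of $\mathcal N/\Psi_h(2H)$ times arclength on the circle $\xi=2H$. As $M\ge2$, the function $\psi=\partial_hz^h|_{h=0}$ lies in the kernel of $E''[z_*]$.

On the middle annulus, Cauchy's estimate gives $\psi/\phi=\Psi_0+O(\tau^{7/8})>0$. On the other two pieces $f'(z_*)>0$, so $\psi>0$ by the maximum principle. Thus $z_*$ is stable, and (4) holds with $\gamma(h)=z^h$ and $\Theta(\psi)>0$. ∎

Fix this configuration. We next rule out critical points above $z_*$, at which the algorithm could stop early.

**Proposition 4.** *The iterates $T^n1$ of the constant function $1$ decrease uniformly to $z_*$.*

*Proof.* By order preservation and compactness, they decrease uniformly to a radial critical point $\bar z\ge z_*$. Let $(Y,p)$ be its variables in (7).

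First,
$$p\le0\quad\text{for }\xi\ge H/2. \tag{12}$$
Indeed, $\hat u\ge\tau$ and $Y\ge0$ there, so a positive value of $p$ would stay positive up to $r=1$. But at that point $Y=0$ and $p=kY'\le0$.

On the inner disk $9/10\le\bar z\le1$, so (9) holds for $\bar z$. By Gronwall's inequality, $|p|\le\Pi\tau$ for $|\xi|\le2H$.

Suppose that $Y(-2H)>Y_H(-2H)$. The first equation of (7) then gives $Y\ge Y_H-\Pi\tau\ge4/5$ on $[-2H,H-2]$. On this interval the coefficient of $p$ in the second equation lies in $[-2,-1/2]$. Therefore $|p(H/2)|\le CM\tau$, and
$$p(H-2)\ge c\tau-CM\tau e^{-H/4}>0.$$
This contradicts (12).

Consequently $Y(-2H)=Y_h(-2H)$ for some $h\in[0,H]$. By uniqueness, $\bar z=z^h$ on the inner and middle pieces.

For $\xi\ge2H$, (12) gives $Y'\le-Y(1-Y-U/k)$. So $Y$ stays small, and $\bar z=z^h$ on the outer piece as well. Since $\bar z$ has no jump, $\mathcal N(\zeta(h))=0$. Hence $h=0$. ∎

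## 6 Null Hypothesis and the Lower Bound

The null hypothesis vanishes on every ring, so it does not lie above $z_*$. We show that a later iterate does. Let $N=\lfloor\epsilon^{-5/4}\rfloor$.

**Lemma 3.** *For $1\le n\le N$, one has $z_n\ge9/10$ on $\{x\le L/4\}$.*

*Proof.* We work on the disk $\{x\le L\}$, where $q^\flat\le C\epsilon$. Let $\tilde r(r)$ be a fixed smooth nondecreasing function, constant near $0$ and equal to $r$ for $r\ge r_0$. Put $\tilde x=(\tilde r-r_0)/\epsilon$.

By (1), $(\mathcal D+3)z_1\ge3-C_1q$ for a constant $C_1$. By (6), for large $C_2$ the function
$$1-C_1R-C_2\epsilon-e^{\tilde x-L}$$
satisfies the reverse inequality and is nonpositive at $x=L$. Hence $z_1\ge1-C\epsilon$ for $x\le3L/4$.

Set $\nu=\epsilon^{2/3}$ and $h_n=L/2-(n-1)\epsilon^{1/2}$, so that $h_n\ge L/3$ for $n\le N$. Define
$$y_n=\max\{0,\ S(h_n-\tilde x)-\nu-R\}.$$
These functions decrease with $n$ and vanish for $x\ge3L/4$. Also $y_1\le z_1$.

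Let $n<N$ and $\Sigma=S(h_{n+1}-\tilde x)$. Then $\mathcal D\Sigma=-f(\Sigma)+O(\epsilon)$. On the set $\{y_{n+1}>0\}$, (6) gives
$$(\mathcal D+1+q+2y_n^2)y_{n+1}-3y_n^2\le f(\Sigma-\nu)-f(\Sigma)+C\epsilon-(y_n^2-y_{n+1}^2).$$
If $\Sigma\notin[0.1,0.9]$, then $f(\Sigma-\nu)-f(\Sigma)\le-\nu/3$. Otherwise $y_n^2-y_{n+1}^2\ge c\epsilon^{1/2}\gg\nu$. In both cases the right side is negative.

So $y_{n+1}\le Ty_n$. By induction $y_n\le z_n$, which proves the lemma. ∎

**Lemma 4.** *One has $z_{N+1}>z_*$ in $\Omega$.*

*Proof.* Put $e_n=z_n-z_*$ and $V_n=1+q+2z_n^2$. By (3),
$$(\mathcal D+V_n)e_{n+1}=F_n:=(z_n+z_*)(3-2z_*)e_n.$$
Recall that $z_*\le1/10$ for $x\ge L/4-1$. Let $1\le n\le N$. By Lemma 3, wherever $e_n<0$ we have either $0.9\le z_n<z_*$ or $z_n<z_*\le0.1$. In both cases
$$(z_n+z_*)(3-2z_*)\le0.9\,V_n.$$
By the maximum principle and induction, $e_n\ge-0.9^{\,n-1}$ for $n\le N$.

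Let $J=\{L/4-1\le x\le L/4\}$. It follows that $F_N\ge\frac12\chi_J-3\cdot0.9^{N-1}$. Hence
$$e_{N+1}\ge\tfrac12v_1-3\cdot0.9^{N-1}v_2,$$
where $v_1,v_2\in H_0^1$ solve $(\mathcal D+V_N)v_1=\chi_J$ and $(\mathcal D+V_N)v_2=1$.

Comparison with the solution of $\mathcal Dv=1$ gives $v_2\le C\epsilon^{-2}(1-r)$.

Comparison on a fixed $x$-neighborhood of $J$ gives $v_1\ge c$ on $J$. Off $J$, the function $v_1$ solves the homogeneous equation, and $w\,\partial_xv_1$ is nondecreasing. By Gronwall's inequality, both $v_1|_{r=0}$ and $-\partial_xv_1|_{r=1}$ are at least $e^{-C/\epsilon}$. Therefore $v_1\ge e^{-C/\epsilon}(1-r)$.

Since $N\gg1/\epsilon$, the term $v_1$ dominates. ∎

**Theorem 1 (Lower Bound).** *Fix $\alpha,\beta,\lambda,g,K$ as in Section 2. For every sufficiently small $\sigma>0$ there are $c,C,\epsilon_0>0$ with the following property. For each $\epsilon<\epsilon_0$ and each integer $1\le m\le e^{c/\epsilon}$, there is a union $Q\supset Q_0$ of at most $e^{C/\epsilon}$ concentric closed annuli such that:*

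(i) $|Q\setminus Q_0|\le C\epsilon$;

(ii) *with $G=G_Q$ and $z_0=1-\chi_Q$, the iteration converges to a nonzero critical point $z_*$, at the exact rates* (5);

(iii) *$z_*$ is a strict local minimum of $E$ if $m$ is even, and is not a local minimum if $m$ is odd.*

*Proof.* Take $c=\kappa d/16$, and apply Proposition 3 with $M=m+1$. By Lemma 4 and order preservation, $z_*\le z_n\le T^n1$ for $n>N$. So $z_n\to z_*$ by Proposition 4. Propositions 1(iii) and 2 give the remaining claims. ∎

The algorithm of [1] stops when $\|z_{n+1}-z_n\|$ falls below a tolerance $\mathrm{tol}$. On these examples, as $\mathrm{tol}\to0$, it stops at a distance of order $\mathrm{tol}^{1/(m+1)}$ from its limit.

The obstruction also belongs to the energy itself. By (4), an inequality $|E[z]-E[z_*]|^{1-\vartheta}\le C\|E'[z]\|_{H^{-1}}$ near $z_*$ forces $\vartheta\le1/(m+2)$. The Łojasiewicz–Simon exponent at a strict local minimum can thus be exponentially small in $1/\epsilon$.

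## 7 A Matching Upper Bound

We now show that the exponential in Theorem 1 cannot be improved on radial inputs. In this section $x=r/\epsilon$ ranges over $[0,L]$ with $L=1/\epsilon\ge2$, and constants depend only on $\alpha,\beta,\lambda$.

**Theorem 2 (Upper Bound).** *There is $C=C(\alpha,\beta,\lambda)$ with the following property. Let $\epsilon\le1/2$, let $Q$ be radial, and let $G$ be radial and continuous with $\alpha\le G\le\alpha+\beta$. Then every degenerate stable radial critical point has order at most $e^{C/\epsilon}$.*

*Consequently, if the iteration converges uniformly to a stable critical point $z_*$, in particular to a local minimum, then*
$$\|z_n-z_*\|=O(n^{-1/m}),\qquad \rho_n=O(n^{-2-2/m}),\qquad m=\lceil e^{C/\epsilon}\rceil.$$

*Proof.* Let $z_*$ be degenerate, and put $s_*=z_*(0)$. For complex $s$, let $Z(x;s)$ be the radial solution of (2) that is regular at the origin with $Z(0;s)=s$. On the open set where $Z$ exists up to $x=L$, put $t(s)=Z(L;s)$. This function is holomorphic, and real on the real axis. We may take $\psi=\partial_sZ(\cdot;s_*)$, and then $t(s_*)=t'(s_*)=0$.

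Suppose that $t$ vanishes to exact order $M$ at $s_*$. Along the curve $\gamma(s)=Z(\cdot;s_*+s)-t(s_*+s)$, the left side of (2) equals
$$-t(s_*+s)\,\big(f'(z_*)+q+O(s)\big).$$
Moreover $\int_0^Lw(f'(z_*)+q)\psi\,dx=w\psi_x|_{x=L}\neq0$. So (4) holds. By Proposition 1, it suffices to bound the order of vanishing of $t$ by $e^{CL}$.

*Step 1: elementary estimates.* Let $v$ be a regular radial solution of $\mathcal Dv+Vv=0$, where $V$ is real and $|V|\le\lambda/\alpha+100$. There are constants $x_0\in(0,1/4)$ and $C_3$ such that
$$\|v\|_\infty\le C_3\int_0^{L-x_0}|v|\,dx,\qquad |v(0)|\le e^{C_3L}\big(|v(L)|+|v(L-x_0)|\big). \tag{13}$$
To see this, take $x_0$ small. On $[0,x_0]$ we have $v=v(0)(1+O(x_0^2))$. On an interval of length $x_0$ in $[1/2,L]$, the function $v$ differs from a solution of $\mathcal Dv=0$ by $O(x_0^2)$ times its Cauchy data. Those data are therefore controlled by the $L^1$ norm on the interval, and also by the two endpoint values. Gronwall's inequality for $(v,Gv_x)$ now gives (13).

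Similarly, if $\|Z(\cdot;s)\|_\infty\le3$, then $Z$ exists and is bounded by $4$ for all initial values within $e^{-CL}$ of $s$. By Cauchy's estimates, there is $\Gamma=e^{CL}\ge2e^{C_3L}$ such that $|t'|,|t''|\le\Gamma$ within distance $1/\Gamma$ of any such $s$.

*Step 2: a complex domain.* Put
$$\eta=\Gamma^{-8},\qquad c_0=\frac1{20C_3},\qquad \Phi(s)=\int_0^{L-x_0}Z(x;s)\,dx,\qquad \mathcal P=|t|^2+|t'|^2.$$
Let $D$ be the component containing $s_*$ of the open set on which $Z$ exists up to $L$ and
$$\|\operatorname{Im}Z\|_\infty<1/10,\qquad |\operatorname{Im}\Phi|<c_0,\qquad \mathcal P<\eta^2. \tag{14}$$
For $Z=u+iv$ we have $\operatorname{Re}f(Z)=(2u-1)(u^2-u-3v^2)$. So the maximum principle gives $-1\le u\le2$ for $s\in D$. Hence $|Z|\le3$ there, the domain $D$ has area at most $9\pi$, and $Z$ is defined on a neighborhood of $\overline D$.

*Step 3: positivity.* Put $\omega=\operatorname{Im}Z/\operatorname{Im}s$, extended continuously by $\partial_sZ$ for real $s$. It solves the *real* linear equation
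$$\mathcal D\omega+(q+f'(u)-2v^2)\,\omega=0,\qquad \omega(0)=1.$$
If $|\operatorname{Im}s|\ge\sqrt\eta$, then $|\omega(L)|\le\sqrt\eta$. Otherwise, integrating $t'$ from $\operatorname{Re}s$ to $s$ gives $|\omega(L)|\le\eta+\Gamma\sqrt\eta$. In both cases $|\omega(L)|<e^{-C_3L}$. By (13), $\omega(L-x_0)\ne0$ throughout $D$.

The zeros of $\omega$ are simple, and none can cross an endpoint of $[0,L-x_0]$ as $s$ varies in $D$. At $s_*$ there are none, because $\omega=\psi$. So $\omega>0$ on this interval for all $s\in D$.

Thus $\operatorname{Im}Z$ has one sign there, and (13) gives
$$\|\operatorname{Im}Z\|_\infty\le C_3|\operatorname{Im}\Phi|\le1/20.$$
The first condition in (14) is therefore never attained on $\partial D$. At each boundary point, either $|\operatorname{Im}\Phi|=c_0$ or $\mathcal P=\eta^2$.

*Step 4: potential theory.* Consider the harmonic function
$$\mathcal H=\operatorname{Re}\exp\Big(\frac{\pi}{2c_0}\big(\Phi-\Phi(s_*)\big)\Big).$$
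It equals $1$ at $s_*$ and vanishes where $|\operatorname{Im}\Phi|=c_0$. It is at most $e^{CL}$, because $|\Phi|\le3L$. By Step 3, $\mathcal H\le e^{CL}\eta^{-2}\mathcal P$ on $\partial D$.

Let $\mathfrak g\sim\log(1/|s-s_*|)$ be the Green function of $D$ with pole $s_*$. Compare $\mathcal H$ with the least harmonic majorant of $\mathcal P$. Since $\mathcal P(s_*)=0$, the Riesz decomposition [13] gives
$$1\le e^{CL}\eta^{-2}\,\frac2\pi\int_D\mathfrak g\,\big(|t'|^2+|t''|^2\big)\,dA. \tag{15}$$

Suppose that $t$ vanishes to order at least $M\ge3$. Each $F\in\{t',t''\}$ is bounded by $\Gamma$ on $D$ and vanishes to order at least $M-2$. By minimality of the Green function,
$$(M-2)\,\mathfrak g\le\log(\Gamma/|F|),\qquad\text{and so}\qquad \mathfrak g\,|F|^2\le\frac{\Gamma^2}{M-2}.$$
Inserting this in (15) gives $M-2\le36\,e^{CL}\Gamma^{18}$. The order of vanishing is therefore finite and at most $e^{C'L}$. ∎

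**Corollary.** *Fix the data as in Theorem 1. Let $\delta(\epsilon)$ be the supremum of those $\delta$ for which $\rho_n=O(n^{-2-\delta})$ on every finite union of concentric annuli where the iteration converges uniformly to a nonzero local minimum. Then, for suitable $c,C>0$ and all small $\epsilon$,*
$$e^{-C/\epsilon}\le\delta(\epsilon)\le e^{-c/\epsilon}.$$

*Proof.* Apply Theorem 2, and apply Theorem 1 with the largest admissible even $m$. ∎

## 8 Conclusion

The exponent $2$ in the power-law hypothesis of Jung and Shen cannot be raised uniformly in the bandwidth, even when the limit is a strict local minimum. For radial inputs on which the iteration converges to a local minimum, the hypothesis holds automatically, with a worst-case margin of $e^{-\Theta(1/\epsilon)}$ in the exponent.

The results have three limitations. First, the examples are finely tuned and their rings are exponentially thin, so they concern the continuum iteration analyzed in [1] and not a fixed pixel grid. Second, the rates are asymptotic in $n$, and we have not estimated their prefactors. Third, the upper bound requires radial symmetry and a stable limit. Whether nonradial images can force still slower convergence remains open.
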